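# Near-Optimal Certified Robustness from Approximate Gaussian Mixture Latent Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Emmanouilidis, Ding, Nguyen, Loizou and Vidal showed that if an encoder's latent distribution is within KL divergence $\varepsilon$ of a Gaussian mixture, then their classifier loses at most $\sqrt{\varepsilon/2}$ of the certified accuracy it has on the mixture. That accuracy can be close to zero even when an almost perfectly robust classifier exists. We prove a guarantee relative to the best classifier instead. For every mixture of $K$ nondegenerate Gaussians, we construct a classifier with a closed-form certificate whose certified error is
$$O\Big(K\,(\mathrm{OPT}+\varepsilon)\sqrt{\log\tfrac{e}{\mathrm{OPT}+\varepsilon}}\Big)$$
whenever $\mathrm{OPT}+\varepsilon\le 1$. Here $\mathrm{OPT}$ is the smallest $\ell_2$ robust risk of any deterministic classifier on the true latent distribution. The hidden constant does not depend on the dimension, radius, priors, means or covariances. For two classes, the bound is optimal up to that constant and the square root of the logarithm. We also determine the optimal robust classifier exactly for any number of equidistant isotropic classes.

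## 1 Introduction

A robustness certificate proves that no small perturbation changes a prediction. How many inputs can be certified depends on the data distribution, so it is natural to look for distributional structure that makes certification possible [10].

Emmanouilidis et al. [5] find such structure in the latent space of a pretrained encoder. They fit a Gaussian mixture model (GMM), classify by quadratic discriminant analysis (QDA), and show that certified accuracy is stable under a small error in the fit. Their theorem compares one classifier with itself on two distributions. It does not say whether that classifier is a good choice, and QDA is known to be fragile on some mixtures [12]. This leads to the question we study:

> *Is an approximate Gaussian model enough to certify nearly as well as the best classifier for the true latent distribution?*

**Key idea.** We replace each pair of classes by two auxiliary Gaussians that are close to the originals in KL divergence and close to each other in transport cost. One quadratic identity for this pair gives both a certified classifier and a nearly matching attack on every classifier.

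**Our approach.** The auxiliary pair respects the attack budget only on average. We choose its parameters with a logarithmic barrier, which leaves a constant amount of slack in each constraint. A dimension-free Fourier estimate shows that the random fluctuations fit inside this slack often enough. We then pass to approximate mixtures through the Hellinger distance.

**Contributions.**

1. *Two-sided conditions for robustness.* A concave program in two variables determines the optimal robust risk of any two Gaussians up to a logarithmic factor (Theorem 3.2).
2. *A near-optimal certified classifier.* On every GMM, its certified error is within a factor $O(K\sqrt{\log(e/\mathrm{OPT})})$ of the optimum (Theorem 4.2). For equidistant isotropic classes we find the exact optimum (Theorem 4.3).
3. *An oracle inequality under approximate structure.* Our main result (Theorem 5.1) competes with all latent classifiers and is nearly linear in $\varepsilon$.
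4. *Separation and sharpness.* The classifier of [5] satisfies no such inequality, and a loss of order $\varepsilon$ is unavoidable (Section 6).

## 2 Preliminaries and Background

### 2.1 Setup & Preliminaries

Let $(x,y)\sim\mathcal D$ with $y\in[K]$ and $K\ge2$. Let $f$ be an encoder into $\mathbb R^d$, and let $P$ be the law of $(f(x),y)$. A GMM is a law $Q$ on $\mathbb R^d\times[K]$ with priors $\pi_i>0$ and class conditionals $Q_i=\mathcal N(\mu_i,\Sigma_i)$, where $\Sigma_i\succ0$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1 (Optimal robust risk).** Fix a latent budget $\rho>0$. For a Borel classifier $h:\mathbb R^d\to[K]$, let
$$\mathrm{Risk}(h;P)=P\big\{(z,y):\ h(z')\ne y\text{ for some }z'\text{ with }\|z'-z\|\le\rho\big\},$$
and let $\mathrm{OPT}(P)=\inf_h\mathrm{Risk}(h;P)$.

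The event above is analytic, so it is universally measurable. Our bounds use the function
$$\psi(t)=t\sqrt{\log(e/t)}\quad(0<t\le1),\qquad \psi(0)=0,\qquad \psi(t)=1\quad(t>1).$$
It is nondecreasing and concave.

### 2.2 Prior Art & Closely Related Works

In [5], the QDA rule for $Q$ is called ELLIPS, and its composition with a locally Lipschitz encoder is called GenELLIPS. The main theorem there gives a certified radius and the following bound.

**Theorem 2.2 ([5, Theorem 5.1]).** If $\mathrm{KL}(P\|Q)\le\varepsilon$, then GenELLIPS satisfies $\mathrm{CertAcc}(P)\ge\mathrm{CertAcc}(Q)-\sqrt{\varepsilon/2}$.

We read the hypothesis as a condition on labelled laws. A statement about accuracy requires this, since permuting the labels leaves the latent marginal unchanged.

Optimal robust classifiers are known for two balanced Gaussians with a shared covariance [1], with statistical rates in [3]. They are also known for two univariate Gaussians with different variances [11], and for certain imbalanced two- and three-class models [4]. The general case is listed as open in [5, Appendix A]. We know of no earlier explicit classifier that is near-optimal uniformly over dimensions and covariances, even for $K=2$ and $\varepsilon=0$. Appendix A credits the tools we use.

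## 3 Necessary and Sufficient Conditions for a Robust Classifier for GMMs

We begin with one pair of classes, numbered $1$ and $2$, with weights $w_i=\pi_i/(\pi_1+\pi_2)$. Take parameters $\theta=(\alpha_1,\lambda)\in(0,1)\times(0,\infty)$ and put $\alpha_2=1-\alpha_1$. Define
$$N_i=\alpha_i\Sigma_i^{-1}+\lambda I,\qquad M=N_2^{1/2}N_1N_2^{1/2},$$
$$Z=\frac{\lambda(\alpha_1-\alpha_2)I+\big(\lambda^2(\alpha_1-\alpha_2)^2I+4\alpha_1\alpha_2M\big)^{1/2}}{2\alpha_1},\qquad T=N_2^{-1/2}ZN_2^{-1/2},$$
$$\Gamma_2=\alpha_2(N_2-\lambda T^{-1})^{-1},\qquad \Gamma_1=T^{-1}\Gamma_2T^{-1},$$
$$v=\Big(I+\tfrac{\lambda}{\alpha_1}\Sigma_1+\tfrac{\lambda}{\alpha_2}\Sigma_2\Big)^{-1}(\mu_1-\mu_2),\qquad m_1=\mu_1-\tfrac{\lambda}{\alpha_1}\Sigma_1v,\qquad m_2=\mu_2+\tfrac{\lambda}{\alpha_2}\Sigma_2v.$$

The auxiliary Gaussians are $R_i=\mathcal N(m_i,\Gamma_i)$. They solve a KL-unbalanced optimal transport problem whose closed form is due to Yang and Zhang [14]. Set
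$$u_i=\log\frac{dR_i}{dQ_i}+\log\frac1{w_i},\qquad \Lambda(z_1,z_2)=\alpha_1u_1(z_1)+\alpha_2u_2(z_2)+\frac\lambda2\big(\|z_1-z_2\|^2-4\rho^2\big),$$
and $J(\theta)=\Lambda(m_1,m_2)$.

**Lemma 3.1.** The matrices $T,\Gamma_1,\Gamma_2$ are well defined and positive definite, and
$$\Lambda(z_1,z_2)=J(\theta)+\frac\lambda2\big\|T^{1/2}(z_1-m_1)-T^{-1/2}(z_2-m_2)\big\|^2.\tag{1}$$
The function $J$ is smooth and concave, and $J^*=\sup_\theta J(\theta)$ lies in $[0,\infty)$. For each $b>0$, the function
$$J(\theta)+b\log(\alpha_1\alpha_2\lambda)\tag{2}$$
has a unique maximizer.

Write $J_{ij}$ and $J^*_{ij}$ for these quantities on the pair $\{i,j\}$.

**Theorem 3.2.** For every GMM $Q$ and every $\rho>0$,
$$\frac{c}{K-1}\sum_{i<j}(\pi_i+\pi_j)\frac{e^{-J^*_{ij}}}{1+J^*_{ij}}\ \le\ \mathrm{OPT}(Q)\ \le\ 2\sum_{i<j}(\pi_i+\pi_j)e^{-J^*_{ij}}.$$

The same computable exponents therefore give both a necessary and a sufficient condition for robustness. They also capture classes that differ only in their covariances.

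## 4 A Near-Optimal Robust Classifier for $\ell_2$ Attacks

Choose parameters $\theta_{ij}$ for each unordered pair. We call them *centered* if each maximizes (2) with $b=3000$. For the pair $\{1,2\}$, define the quadratic polynomials
$$g_{12}=\rho^2+\frac{\alpha_1}{\lambda}(J-u_1),\qquad g_{21}=\rho^2+\frac{\alpha_2}{\lambda}(J-u_2).$$
Define $g_{ij}$ in the same way for the other pairs, and let $g_i=\min_{j\neq i}g_{ij}$. The pairwise scores are
$$\mathrm{score}_{ij}(z)=\max_{z'}\big\{g_{ij}(z')-\|z'-z\|^2\big\}=g_{ij}(z)+\tfrac12\nabla g_{ij}(z)^\top(2I-\nabla^2g_{ij})^{-1}\nabla g_{ij}(z).\tag{3}$$
The *transported QDA* classifier is
$$\mathrm{TQDA}(z)=\arg\max_{i}\ \min_{j\ne i}\ \mathrm{score}_{ij}(z),$$
with ties broken by the smallest index.

### 4.1 Certificate of Robustness

**Theorem 4.1 (Robustness Certificate).** For any parameters, $\mathrm{TQDA}(z')=i$ whenever $\|z'-z\|^2<g_i(z)$.

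The certificate holds whatever the data distribution. We define the certified error at budget $\rho$ by
$$\mathrm{CertErr}(P)=P\{(z,y):g_y(z)\le\rho^2\}.$$
By Theorem 4.1, $\mathrm{OPT}(P)\le\mathrm{Risk}(\mathrm{TQDA};P)\le\mathrm{CertErr}(P)$.

### 4.2 Optimality

**Theorem 4.2.** For every GMM $Q$ and any parameters,
$$\mathrm{CertErr}(Q)\le2\sum_{i<j}(\pi_i+\pi_j)e^{-J_{ij}(\theta_{ij})}.\tag{4}$$
For centered parameters,
$$\mathrm{CertErr}(Q)\le C(K-1)\,\psi(\mathrm{OPT}(Q)).\tag{5}$$
If instead the parameters only satisfy $J_{ij}(\theta_{ij})\ge J^*_{ij}-1$, then (5) holds with $t\log(e/t)$ in place of $\psi(t)$.

Inequality (5) accounts for both the suboptimality of the classifier and the looseness of its certificate. In the most symmetric geometry, we can identify the optimum exactly.

**Theorem 4.3.** Suppose that $\Sigma_i=\sigma^2I$ and $\|\mu_i-\mu_j\|=\Delta>2\rho$ for all $i\neq j$. The priors and $K$ are arbitrary. Let $\bar\mu=\frac1K\sum_i\mu_i$, and obtain $\tilde Q$ from $Q$ by replacing $\mu_i$ with $\mu_i-\frac{2\rho}{\Delta}(\mu_i-\bar\mu)$. Then $\mathrm{OPT}(Q)$ equals the ordinary Bayes error of $\tilde Q$, and the Bayes classifier of $\tilde Q$ attains it.

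This covers means that form a regular simplex, including orthogonal means of equal length.

## 5 Generalizing to Approximate Latent Mixtures

Fix an input radius $r$. Suppose that $\|f(x')-f(x)\|\le L_x\|x'-x\|$ whenever $\|x'-x\|\le r$, with $L_x$ measurable in $x$. Let $\beta=\mathcal D\{L_xr>\rho\}$. For an $L$-Lipschitz encoder we may take $\rho=Lr$ and $\beta=0$.

**Theorem 5.1 (Main Theorem).** Let $Q$ be any GMM with $\mathrm{KL}(P\|Q)\le\varepsilon$, and build TQDA from $Q$.

1. If $g_i(f(x))>L_x^2r^2$, then $\mathrm{TQDA}\circ f$ equals $i$ on the closed ball of radius $r$ around $x$. The certified accuracy of the pipeline is therefore at least $1-\beta-\mathrm{CertErr}(P)$.
2. For any parameters,
$$\mathrm{CertErr}(P)\le\min\Big\{\mathrm{CertErr}(Q)+\sqrt{\varepsilon/2},\ \big(\sqrt{\mathrm{CertErr}(Q)}+\sqrt\varepsilon\big)^2\Big\}.$$
3. For centered parameters,
$$\boxed{\ \mathrm{OPT}(P)\ \le\ \mathrm{CertErr}(P)\ \le\ CK\,\psi\big(\mathrm{OPT}(P)+\varepsilon\big).\ }$$

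Part 3 and the second bound in part 2 need only the weaker hypothesis $\int(\sqrt{dP}-\sqrt{dQ})^2\le\varepsilon$.

Part 3 is the principal improvement over Theorem 2.2. TQDA sees only the fitted mixture, while its competitor may know $P$ exactly and need not provide a certificate.

The proof of part 2 applies to any fixed certification event, including that of ELLIPS at budget $\rho$. Selecting whichever of the two classifiers has the smaller certified error under $Q$ therefore gives part 3 while keeping the numerical guarantee of Theorem 2.2 at that budget.

## 6 Separation and Sharpness

**Proposition 6.1.** For all $\rho,\eta>0$, there is a balanced two-class GMM in $\mathbb R^2$ on which ELLIPS has robust accuracy at most $\eta$, while TQDA has certified accuracy at least $1-\eta$.

Here $\varepsilon=0$, and the upper bound concerns the true robust accuracy of ELLIPS. So no sharper certificate for ELLIPS, and no refinement of Pinsker's inequality, could give part 3 for that classifier.

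**Proposition 6.2.** For all $\rho>0$ and $0<\varepsilon\le1/4$, there is a two-class GMM $Q$ on $\mathbb R$ with the following property. For every classifier $h$, some $P$ satisfies
$$\mathrm{KL}(P\|Q)\le\varepsilon,\qquad\mathrm{OPT}(P)=0,\qquad\mathrm{Risk}(h;P)\ge\varepsilon/16.$$

Since every classifier has risk at least $\mathrm{OPT}(P)$, no rule built from $Q$ can guarantee an error of smaller order than $\mathrm{OPT}(P)+\varepsilon$.

## 7 Conclusion

For a fixed number of classes, an approximate Gaussian model suffices for near-optimal certification, in any dimension and with any covariances. It remains open whether an equally explicit classifier can avoid the factor $K$ or the square root of the logarithm.

## References

[1] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[2] S. Dai, W. Ding, A. N. Bhagoji, D. Cullina, B. Y. Zhao, H. Zheng, P. Mittal. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. NeurIPS, 2023.

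[3] C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. arXiv:2006.16384.

[4] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

[5] K. Emmanouilidis, T. Ding, N. Nguyen, N. Loizou, R. Vidal. Certified robustness from approximate Gaussian mixture structures in pretrained latent spaces. arXiv:2605.25352.

[6] C.-G. Esseen. On the concentration function of a sum of independent random variables. Z. Wahrscheinlichkeitstheorie verw. Gebiete 9, 1968.

[7] H. Janati, B. Muzellec, G. Peyré, M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. NeurIPS, 2020.

[8] H. Kazemi, A. Pensia, V. Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. arXiv:2506.13686.

[9] H. Nakashima, S. Ganguly, K. Kashima. Globally solving unbalanced optimal transport and density control for Gaussian distributions. arXiv:2605.04246.

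[10] A. Pal, J. Sulam, R. Vidal. Adversarial examples might be avoidable: the role of data concentration in adversarial robustness. NeurIPS, 2023.

[11] M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. arXiv:1912.02794.

[12] E. Richardson, Y. Weiss. A Bayes-optimal view on adversarial examples. arXiv:2002.08859.

[13] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, A. Madry. Robustness may be at odds with accuracy. ICLR, 2019.

[14] J. Yang, Y. Zhang. Closed forms for Gaussian Kullback–Leibler unbalanced optimal transport without coupling entropy. arXiv:2605.02497.

[15] L. Yu. Asymptotics for Strassen's optimal transport problem. arXiv:1912.02051.

[16] Z. Zhou, P. Li. Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.

# Supplemental Material

## A Additional Related Work

Lower bounds on robust risk through couplings come from [1, 11], and Theorem 4.3 extends their two-class translation argument. Aggregating binary lower bounds into a multiclass bound appears in [2].

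Minimizing KL divergences under a transport constraint is an idea found in Yu [15], building on the finite-alphabet work of Yu and Tan. Under a continuity assumption, he shows that it gives the exponent of Strassen's transport problem for $n$-fold products as $n\to\infty$. Our exponent $J^*$ is a Lagrangian form of this quantity, with priors included. Non-asymptotic converses to the Chernoff bound without an adversary appear in [8, 16].

The formulas of Section 3 and the quadratic dual identity (1) are, up to notation, those of [14]; see also [7, 9]. We verify them for completeness. Smoothing by band-limited kernels is classical [6], as are logarithmic barriers and the divergence inequalities in Appendix F. Proposition 6.1 uses the fragile-feature mechanism of [12, 13].

The main new steps are turning (1) into a certified classifier and proving the uniform, non-asymptotic converse in Appendix D.

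## B Limitations

The absolute constants in the converse are very large: the proof loses a factor $e^{3b}$, and we have not optimized $b$. The certificate, inequality (4), Theorem 4.3 and parts 1 and 2 of Theorem 5.1 have no hidden constants. Any parameters that lower the certified error under $Q$ below that of the centered ones inherit all our guarantees.

The benchmark $\mathrm{OPT}(P)$ ranges over deterministic classifiers on the given latent space, so it does not optimize the encoder. As in [5], the input certificate needs a valid Lipschitz bound. We report no experiments.

## C Proofs of Lemma 3.1 and Theorem 4.1

**Proof of Lemma 3.1.** By the quadratic formula,
$$\alpha_1Z^2+\lambda(\alpha_2-\alpha_1)Z=\alpha_2M.$$
Since $N_i\succ\lambda I$, each eigenvalue $\ell$ of $M$ exceeds $\lambda^2$. The polynomial $\alpha_1s^2+\lambda(\alpha_2-\alpha_1)s-\alpha_2\ell$ is thus negative at $s=\lambda$, so its larger root exceeds $\lambda$. Hence $Z\succ\lambda I$, $T\succ 0$, and
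$$N_2-\lambda T^{-1}=N_2^{1/2}(I-\lambda Z^{-1})N_2^{1/2}\succ0.$$
It follows that $\Gamma_1,\Gamma_2\succ0$.

Conjugating the equation for $Z$ by $N_2^{-1/2}$ gives $\alpha_1TN_2T+\lambda(\alpha_2-\alpha_1)T=\alpha_2N_1$. Therefore
$$\alpha_1\Gamma_1^{-1}=\frac{\alpha_1}{\alpha_2}(TN_2T-\lambda T)=N_1-\lambda T.$$
The diagonal Hessian blocks of $\Lambda$ are $N_i-\alpha_i\Gamma_i^{-1}$, which equal $\lambda T$ and $\lambda T^{-1}$. The off-diagonal blocks are $-\lambda I$. Also $m_1-m_2=v$, so the gradient at $(m_1,m_2)$ is
$$\big(\alpha_1\Sigma_1^{-1}(m_1-\mu_1)+\lambda v,\ \ \alpha_2\Sigma_2^{-1}(m_2-\mu_2)-\lambda v\big)=0.$$
Since $\Lambda$ is quadratic, this proves (1).

For $G\sim\mathcal N(0,I_d)$, put
$$X_1=m_1+\Gamma_1^{1/2}G,\qquad X_2=m_2+T\Gamma_1^{1/2}G.$$
Then $X_i\sim R_i$, and (1) gives
$$\Lambda(X_1,X_2)=J(\theta)\quad\text{for every value of }G.\tag{6}$$
Define
$$k_i=\mathbb Eu_i(X_i)=\mathrm{KL}(R_i\|Q_i)+\log\tfrac1{w_i},\qquad \omega=\tfrac12\big(\mathbb E\|X_1-X_2\|^2-4\rho^2\big).$$
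Taking expectations in (6) gives
$$J(\theta)=\alpha_1k_1+\alpha_2k_2+\lambda\omega.\tag{7}$$

Now let $(X_1',X_2')$ be any pair with nondegenerate Gaussian marginals $R_1',R_2'$. We have
$$\mathrm{KL}(R_i'\|Q_i)+\log\tfrac1{w_i}=\mathrm{KL}(R_i'\|R_i)+\mathbb Eu_i(X_i')\ge\mathbb Eu_i(X_i').$$
Since $\Lambda\ge J$, it follows that for every $\theta$,
$$J(\theta)\le\sum_i\alpha_i\Big(\mathrm{KL}(R_i'\|Q_i)+\log\tfrac1{w_i}\Big)+\frac\lambda2\big(\mathbb E\|X_1'-X_2'\|^2-4\rho^2\big).\tag{8}$$
The right side is affine in $\theta$. By (7), at each point one of these affine majorants touches $J$. So $J$ is concave. It is smooth by its formula, and its gradient is that of the touching majorant:
$$\nabla J=(k_1-k_2,\ \omega).\tag{9}$$

Taking $X_1'=X_2'\sim Q_1$ in (8) gives $J(\theta)\le A-2\lambda\rho^2$, with $A$ independent of $\theta$. Hence $J^*<\infty$. The strictly concave function (2) then tends to $-\infty$ at the boundary and as $\lambda\to\infty$, so it has a unique maximizer. Finally, (7) gives $J\ge-2\lambda\rho^2$, so $J^*\ge0$. ∎

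**Proof of Theorem 4.1.** The Hessians of $g_{12}$ and $g_{21}$ are $I-T$ and $I-T^{-1}$. So $2I-\nabla^2g_{ij}\succ0$, and (3) follows by completing the square. The inequality $\Lambda\ge J$ gives, for all $z,z_1,z_2$,
$$g_{ij}(z_1)+g_{ji}(z_2)\le\tfrac12\|z_1-z_2\|^2\le\|z_1-z\|^2+\|z_2-z\|^2.$$
Hence $\mathrm{score}_{ij}+\mathrm{score}_{ji}\le0$ everywhere.

Suppose that $\|z'-z\|^2<g_i(z)$. For every $j\ne i$, we have $\mathrm{score}_{ij}(z')\ge g_{ij}(z)-\|z-z'\|^2>0$, and so $\mathrm{score}_{ji}(z')<0$. Thus $i$ is the unique maximizer in the definition of TQDA. ∎

## D Proofs of Theorems 3.2 and 4.2

### D.1 Notation

Fix the pair $\{1,2\}$ and keep the notation of Appendix C. Let $o$ be the optimal robust risk of the binary mixture with weights $w_1,w_2$. Define
$$\mathrm{err}(\theta)=\sum_{i=1}^2w_iQ_i\{u_i\ge J\},\qquad F_i=\alpha_i\big(u_i(X_i)-k_i\big),\qquad s_i^2=\operatorname{Var}F_i.$$
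The quantity $\mathrm{err}(\theta)$ is the certified error of binary TQDA, so $o\le\mathrm{err}(\theta)$.

Call a random variable *admissible* if it has the form $G^\top AG-\operatorname{tr}A+a^\top G$, where $A$ is symmetric and $\|A\|\le1/2$. The vector $a$ is unrestricted.

### D.2 Preparatory Lemmas

**Lemma D.1.** For every $\theta$, both $F_1$ and $F_2$ are admissible, and $s_i^2\le2\alpha_ik_i$.

*Proof.* Write $\Sigma_i^{-1/2}(X_i-\mu_i)=n_i+U_iG$ and $S_i=U_i^\top U_i\succ0$. Then
$$u_i(X_i)=\text{const}+\tfrac12\|n_i+U_iG\|^2-\tfrac12\|G\|^2.$$
So $F_i$ has quadratic part $A_i=\frac{\alpha_i}2(S_i-I)$ and linear part $a_i=\alpha_iU_i^\top n_i$. The quadratic terms in (6) cancel, which means that
$$\alpha_1S_1+\alpha_2S_2+\lambda\Gamma_1^{1/2}(I-T)^2\Gamma_1^{1/2}=I.$$
Thus $0\prec\alpha_iS_i\preceq I$, and so $\|A_i\|\le1/2$ and $\|a_i\|^2\le\alpha_i\|n_i\|^2$.

Each eigenvalue $\ell$ of $S_i$ is at most $1/\alpha_i$, so
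$$\ell-1-\log\ell=\int_1^\ell\frac{s-1}{s}\,ds\ge\frac{(\ell-1)^2}{2\max(1,\ell)}\ge\frac{\alpha_i}2(\ell-1)^2.$$
Summing over the eigenvalues,
$$s_i^2=2\operatorname{tr}A_i^2+\|a_i\|^2\le\alpha_i\Big(\sum_\ell(\ell-1-\log\ell)+\|n_i\|^2\Big)=2\alpha_i\mathrm{KL}(R_i\|Q_i)\le2\alpha_ik_i.\qquad∎$$

**Lemma D.2 (Dimension-free local estimate).** Let $F=(F_1,F_2)$ be any two admissible functions of the same $G$, with standard deviations $s_1,s_2$. Then
$$\sup_{t}\mathbb P\{F_i\in[t,t+1]\}\le\frac C{1+s_i},\qquad \mathbb P\{\|F\|\le2000\}\ge\frac c{(1+s_1)(1+s_2)}.$$

*Proof.* Let $\delta=1/32$ and $\Omega=[-\delta,\delta]^2$. For $\xi\in\Omega$, put $\chi(\xi)=\mathbb Ee^{\mathrm i\langle\xi,F\rangle}$ and $V(\xi)=\operatorname{Var}\langle\xi,F\rangle$.

*Step 1: the characteristic function.* After a rotation of $G$, we can write
$$\langle\xi,F\rangle=\sum_k\big(\ell_k(G_k^2-1)+a_kG_k\big),\qquad|\ell_k|\le\delta.$$
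Then $V=\sum_k(2\ell_k^2+a_k^2)$. With $\zeta_k=2\mathrm i\ell_k$, Gaussian integration gives
$$\chi=\exp\sum_k\Big(-\tfrac12\log(1-\zeta_k)-\frac{\zeta_k}2-\frac{a_k^2}{2(1-\zeta_k)}\Big).$$
For imaginary $\zeta$ we have $|1-\zeta|\ge1$, and hence
$$\Big|-\tfrac12\log(1-\zeta)-\frac\zeta2-\frac{\zeta^2}4\Big|=\frac12\Big|\int_0^\zeta\frac{w^2\,dw}{1-w}\Big|\le\frac{|\zeta|^3}6,\qquad\Big|\frac1{1-\zeta}-1\Big|\le|\zeta|.$$
It follows that $\chi=e^{-V/2+E}$, where
$$|E|\le\sum_k\big(\tfrac43|\ell_k|^3+|\ell_k|a_k^2\big)\le V/32.$$

If $V\le32$, the inequality $\cos s\ge e^{-|s|}$ on $[-1,1]$ gives $\operatorname{Re}\chi\ge e^{-V/2-V/16}\ge e^{-V}$. If $V>32$, then both $|\chi|$ and $e^{-V}$ are at most $e^{-15V/32}\le e^{-7}e^{-V/4}$. So throughout $\Omega$,
$$|\chi|\le e^{-V/4},\qquad\operatorname{Re}\chi\ge e^{-V}-2e^{-7}e^{-V/4}.\tag{10}$$

*Step 2: a kernel.* Let $p$ be the cubic B-spline
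$$p(s)=\begin{cases}1-6s^2+6|s|^3,&|s|\le1/2,\\2(1-|s|)^3,&1/2\le|s|\le1,\\0,&|s|\ge1.\end{cases}$$
It is $C^2$ and satisfies $0\le p\le1$, $|p''|\le12$, and $p\ge1/4$ on $[-\frac12,\frac12]$. It equals $3/4$ times the density of a sum of four independent uniform variables on $[-\frac14,\frac14]$. Therefore
$$\kappa(t):=\int p(s/\delta)e^{\mathrm ist}\,ds=\frac{3\delta}4\Big(\frac{\sin(\delta t/4)}{\delta t/4}\Big)^4.$$
In particular $0\le\kappa\le\delta$, and $\kappa\ge\delta/2$ on $[0,1]$.

*Step 3: the upper bound.* Applying (10) on a coordinate axis gives
$$\frac\delta2\,\mathbb P\{F_i\in[t,t+1]\}\le\mathbb E\kappa(F_i-t)\le\int_{-\delta}^\delta e^{-s_i^2s^2/4}\,ds\le\frac C{1+s_i}.$$

*Step 4: the lower bound.* Put $W(\xi)=p(\xi_1/\delta)p(\xi_2/\delta)$ and $\mathcal I=\int_\Omega e^{-V/4}$. Since $V$ is a quadratic form, $\int_{\Omega/2}e^{-V}=\mathcal I/4$. Since $W\ge1/16$ on $\Omega/2$, (10) gives
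$$\int W\operatorname{Re}\chi\ge\Big(\frac1{64}-2e^{-7}\Big)\mathcal I\ge\frac{\mathcal I}{80}.$$
The Laplacian of $W$ satisfies $|\Delta W|\le24/\delta^2=24576$. Integrating by parts twice and taking expectations,
$$\mathbb E\big[(2000^2-\|F\|^2)\kappa(F_1)\kappa(F_2)\big]=\int(2000^2W+\Delta W)\operatorname{Re}\chi\ge(50000-24576)\,\mathcal I.$$
The left side is at most $2000^2\delta^2\,\mathbb P\{\|F\|\le2000\}$. Finally, $V(\xi)\le2s_1^2\xi_1^2+2s_2^2\xi_2^2$, so $\mathcal I\ge c/((1+s_1)(1+s_2))$. ∎

**Lemma D.3 (Achievability).** For every $\theta$,
$$\mathrm{err}(\theta)\le2e^{-J}\qquad\text{and}\qquad\mathrm{err}(\theta)\le Ce^{-J}\Big(\frac1{1+s_1}+\frac1{1+s_2}\Big).$$

*Proof.* Let $Y_i=\alpha_i(u_i(X_i)-J)$, which is a translate of $F_i$. Since $w_i\,dQ_i=e^{-u_i}dR_i$,
$$w_iQ_i\{u_i\ge J\}=e^{-J}\,\mathbb E\big[e^{-Y_i/\alpha_i}\mathbf 1\{Y_i\ge0\}\big].$$
The expectation is at most $1$. As $\alpha_i\le1$, it is also at most $\sum_{n\ge0}e^{-n}\,\mathbb P\{Y_i\in[n,n+1]\}$. Lemmas D.1 and D.2 bound this sum by $C/(1+s_i)$. ∎

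**Lemma D.4 (Converse).** At the centered parameter,
$$o\ge\frac{c\,e^{-J}}{(1+s_1)(1+s_2)}\qquad\text{and}\qquad s_1^2+s_2^2\le2(J+b).$$

*Proof.* By (9), stationarity of (2) gives
$$k_1+\frac b{\alpha_1}=k_2+\frac b{\alpha_2}=:t,\qquad\lambda\omega=-b.$$
By (7), $\alpha_1k_1+\alpha_2k_2=J+b$, and so $t=J+3b$. Lemma D.1 now gives the second claim.

Let $\mathcal E=\{\|F\|\le2000\}$. On $\mathcal E$ we have $|F_1|+|F_2|\le2000\sqrt2<b$. Hence, on $\mathcal E$,
$$u_i(X_i)=k_i+F_i/\alpha_i\le t.$$
Moreover, by (6) and (7), on $\mathcal E$,
$$\frac\lambda2\big(\|X_1-X_2\|^2-4\rho^2\big)=\lambda\omega-F_1-F_2=-b-F_1-F_2\le0.$$

Take any binary classifier. Let $B_i$ be the set of points whose closed $\rho$-ball is not entirely labelled $i$. On $\mathcal E$, the midpoint of $X_1$ and $X_2$ lies within $\rho$ of both, so $X_1\in B_1$ or $X_2\in B_2$. Consequently,
$$\mathbb P(\mathcal E)\le\sum_iR_i\big(B_i\cap\{u_i\le t\}\big)\le e^t\sum_iw_iQ_i(B_i).$$
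Taking the infimum over classifiers gives $o\ge e^{-J-3b}\,\mathbb P(\mathcal E)$. Lemmas D.1 and D.2 finish the proof. ∎

### D.3 Proof of the Theorems

*One pair.* Lemma D.4 shows that $o>0$. Lemma D.3 gives $o\le2e^{-J^*}$, that is, $J^*\le\log(2/o)$. At the centered parameter, Lemmas D.3 and D.4 yield
$$\mathrm{err}(\theta)\le C(2+s_1+s_2)\,o\le C\sqrt{1+J^*}\;o\le C\psi(o).\tag{11}$$
We also have $(1+s_1)(1+s_2)\le2+s_1^2+s_2^2\le C(1+J^*)$, so Lemma D.4 gives
$$o\ge\frac{c\,e^{-J^*}}{1+J^*}.\tag{12}$$
If $\theta$ is any parameter with $J(\theta)\ge J^*-1$, then (12) implies
$$\mathrm{err}(\theta)\le2e^{1-J^*}\le C\,o\log(e/o).\tag{13}$$

*All pairs.* A union bound over competing classes gives
$$\mathrm{CertErr}(Q)\le\sum_{i<j}(\pi_i+\pi_j)\,\mathrm{err}_{ij}(\theta_{ij}).\tag{14}$$
With Lemma D.3 this proves (4). Optimizing the parameters gives the upper bound in Theorem 3.2.

Let a classifier $h$ have robust risk $r_i$ conditional on class $i$. Relabel every output other than $i$ as $j$. This increases neither $r_i$ nor $r_j$, so $(\pi_i+\pi_j)o_{ij}\le\pi_ir_i+\pi_jr_j$. Summing over pairs and taking the infimum over $h$,
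$$\sum_{i<j}\frac{\pi_i+\pi_j}{K-1}\,o_{ij}\le\mathrm{OPT}(Q).\tag{15}$$
With (12), this is the lower bound in Theorem 3.2.

The weights in (15) sum to one. So (11), (14), (15) and Jensen's inequality for the nondecreasing concave function $\psi$ prove (5). The same argument with (13) and $t\log(e/t)$ proves the last claim of Theorem 4.2. ∎

## E Proof of Theorem 4.3

Put $v_i=\frac{2\rho}\Delta(\mu_i-\bar\mu)$, so that $\|v_i-v_j\|=2\rho$ for $i\ne j$. Given a classifier, let $A_i$ be the set of points whose closed $\rho$-ball is entirely labelled $i$.

The sets $A_i-v_i$ are disjoint. Indeed, if $z+v_i\in A_i$ and $z+v_j\in A_j$, the midpoint of these two points would carry both labels. Hence the robust accuracy
$$\sum_i\pi_iQ_i(A_i)=\sum_i\pi_i\tilde Q_i(A_i-v_i)$$
is at most the Bayes accuracy of $\tilde Q$.

Up to null sets, the Bayes cells of $\tilde Q$ have the form
$$V_i=\{z:\langle n_{ij},z\rangle>t_{ij}\text{ for all }j\ne i\},\qquad n_{ij}=(\mu_i-\mu_j)/\Delta.$$
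Since $\bar\mu$ is equidistant from the means, $\langle\mu_i-\mu_j,\mu_i-\bar\mu\rangle=\Delta^2/2$. Thus $\langle n_{ij},v_i\rangle=\rho$ for all $j\neq i$, and the closed $\rho$-ball around any point of $V_i+v_i$ lies in $V_i$. The Bayes classifier of $\tilde Q$ therefore has $A_i-v_i\supseteq V_i$, and it attains the bound. ∎

## F Proof of Theorem 5.1

*Part 1.* If $\|x'-x\|\le r$, then $\|f(x')-f(x)\|^2\le L_x^2r^2<g_i(f(x))$, and Theorem 4.1 applies. In particular, $(x,y)$ is certified with the correct label whenever $L_xr\le\rho$ and $g_y(f(x))>\rho^2$. A union bound gives the claim.

*Part 2.* The first bound is Pinsker's inequality, as in [5]. For the second, let $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Jensen's inequality gives
$$\mathrm{KL}(P\|Q)\ge-2\log\int\sqrt{dP\,dQ}\ge2-2\int\sqrt{dP\,dQ}=H^2.$$
For every event $B$, the triangle inequality in $L^2(B)$ gives
$$\big|\sqrt{P(B)}-\sqrt{Q(B)}\big|\le H\le\sqrt\varepsilon.\tag{16}$$
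Apply this to $B=\{(z,y):g_y(z)\le\rho^2\}$.

*Part 3.* The lower bound follows from Theorem 4.1. The upper bound is trivial for $\varepsilon>1$, so assume $\varepsilon\le1$. Apply (16) to the robust error event of an arbitrary classifier and take the infimum. This gives
$$\mathrm{OPT}(Q)\le2\,\mathrm{OPT}(P)+2\varepsilon.$$
Now use part 2, inequality (5), and the bounds $\psi(2t)\le2\psi(t)$ and $\varepsilon\le\psi(\varepsilon)$:
$$\begin{aligned}\mathrm{CertErr}(P)&\le2\,\mathrm{CertErr}(Q)+2\varepsilon\\&\le C(K-1)\,\psi\big(2\,\mathrm{OPT}(P)+2\varepsilon\big)+2\varepsilon\\&\le CK\,\psi\big(\mathrm{OPT}(P)+\varepsilon\big).\end{aligned}$$
Apart from the Pinsker bound, only $H^2\le\varepsilon$ was used. ∎

## G Proofs for Section 6

In both proofs, labels are uniform on $\{\pm1\}$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail.

**Proof of Proposition 6.1.** Let $z\mid y\sim\mathcal N\big(y(a,\rho/2),\operatorname{diag}(1,\tau^2)\big)$. The classifier $\operatorname{sign}z_1$ shows that $\mathrm{OPT}(Q)\le\bar\Phi(a-\rho)$ for every $\tau>0$. By (5), we can fix $a$ so large that centered TQDA has certified error at most $\eta$ for every $\tau$.

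ELLIPS outputs the sign of $az_1+\rho z_2/(2\tau^2)$. After the perturbation $z_2\mapsto z_2-y\rho$, this score multiplied by $y$ has law
$$\mathcal N\Big(a^2-\frac{\rho^2}{4\tau^2},\ a^2+\frac{\rho^2}{4\tau^2}\Big).$$
The probability that it is nonnegative tends to zero as $\tau\to0$. ∎

**Proof of Proposition 6.2.** Let $\eta=\varepsilon/5\le1/20$. Define $a>1$ by $\bar\Phi(a)=\eta$, and put $t=1/a$. Let $Q$ have class conditionals $\mathcal N(y(a+\rho),1)$.

The hazard rate $\varphi/\bar\Phi$ is increasing, and its value at $a$ lies in $[a,a+1/a]$. Therefore $\bar\Phi(a-t)\le e^2\eta$ and $\bar\Phi(a+t)\le\eta/e$.

Let $E_\pm=\{(z,y):y(z\mp t)>\rho\}$ and $P_\pm=Q(\,\cdot\mid E_\pm)$. The threshold classifier at $\pm t$ shows that $\mathrm{OPT}(P_\pm)=0$. Moreover,
$$Q(E_\pm^c)=\tfrac12\big(\bar\Phi(a-t)+\bar\Phi(a+t)\big)\le4\eta,$$
so $\mathrm{KL}(P_\pm\|Q)\le-\log(1-4\eta)\le5\eta=\varepsilon$.

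For $|s|<t$, both $(s+\rho,+1)$ and $(s-\rho,-1)$ lie in $E_+\cup E_-$, and on this set $P_++P_-\ge Q$. Whatever the value of $h(s)$, one of these two points is a robust error for $h$. Each has $Q$-density at least $\frac12\varphi(a+|s|)$. Hence
$$\mathrm{Risk}(h;P_+)+\mathrm{Risk}(h;P_-)\ge\int_{-t}^t\tfrac12\varphi(a+|s|)\,ds\ge(1-e^{-1})\eta\ge\frac\varepsilon8.$$
One of the two risks is therefore at least $\varepsilon/16$. ∎
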